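# The Lifetime of a Large Complex System at the Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $x'=-\kappa x+Ax$ with a nonrandom initial vector, where the $n\times n$ matrix $\sqrt nA$ has real i.i.d. entries with mean zero, variance $w^2$ and all moments finite. At May's critical point $\kappa=w$ we find the asymptotics of $\|x(t)\|^2$ up to times of order $\sqrt{n\log n}$. This quantity first decays like $t^{-1/2}$, starts to grow at times of order $\sqrt n$, and is asymptotically nonrandom until $t_*\sim w^{-1}\sqrt{(n\log n)/2}$. At time $\beta t_*$, $\beta>1$, it has after normalization a stable limit law of index $1/\beta$. We deduce sharp asymptotics for the time at which a perturbation of the critical system is first amplified by a given factor. The limits depend neither on the law of the entries nor on the initial vector.

## 1 Introduction

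May's model of a large complex system is the linear equation
$$x'=-\kappa x+Ax,\qquad x\in\mathbb R^n,\qquad A_{ij}=n^{-1/2}W_{ij},\tag{1.1}$$
where the $W_{ij}$ are real i.i.d. random variables with mean zero and variance $w^2$. Our question is *how long the system remains stable when it is placed at the threshold of stability*.

In 1972 May [21] argued that this threshold is $\kappa=w$. Cohen and Newman [11] later examined the assumptions on which such a criterion depends. Feng, Shcherbina and Tirozzi [16] approached the critical point through the solution itself. For $x(0)=(1,\dots,1)$ and fixed $t$, they proved that the empirical distribution of the coordinates $x_i(t)$ becomes Gaussian as $n\to\infty$, with second moment
$$e^{-2\kappa t}I_0(2wt)=e^{-2\kappa t}\sum_{m\ge0}\frac{(wt)^{2m}}{m!\,m!}.\tag{1.2}$$
At $\kappa=w$ this function decays like $t^{-1/2}$, so the critical system is weakly stable in their sense. The same decay had been predicted by Chalker and Mehlig [6].

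Taking $t\to\infty$ first gives the opposite answer. The rightmost eigenvalue of $A$ exceeds $w$ by about $w\sqrt{\log n/(8n)}$; see [1, 9] for real Gaussian entries and [10] for general complex entries.

Several works have entered the range between these two limits. Erdős, Krüger and Renfrew [15] established the decay law, also for variance profiles, for times up to a small power of $n$. P. Feng [17] studied the stationary covariance for bounded entries when $\kappa-w\ge n^{-1/2+\epsilon}$, which involves times up to about $n^{1/2-\epsilon}$. For complex Gaussian matrices in discrete time, Seleznova [22] showed that the mean of $n^{-1}\mathrm{Tr}A^kA^{*k}$ leaves its large $n$ value at $k\asymp\sqrt n$. Seleznova and Dörnemann [23] determined when the higher moments of this quantity cease to concentrate. These results do not describe a typical solution of (1.1) on its way from decay to growth.

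Here we give that description, assuming that all moments of $W_{ij}$ are finite. Put
$$Z_n(t)=\|x(t)\|^2/\|x(0)\|^2 .$$
For $x(0)=(1,\dots,1)$ this is the second moment of the empirical distribution studied in [16].

**Definition 1.** For a fixed $R>1$, the *lifetime* of the system is $T_n=\inf\{t\ge0: Z_n(t)\ge R\}$.

At $\kappa=w$ we obtain an explicit nonrandom approximation of $Z_n(t)$, with vanishing relative error up to $t_*\sim w^{-1}\sqrt{(n\log n)/2}$. At times $\beta t_*$ with $\beta>1$ self-averaging fails, and we identify the random limit. It follows that
$$\frac{2w^2T_n^2}{n}-\log n-5\log\log n\ \longrightarrow\ \log(8\pi^2R^4)\quad\text{in probability}.\tag{1.3}$$
We also treat dampings at distance of order $\sqrt{\log n/n}$ from $w$, apart from one boundary value.

For Gaussian entries and long times, we reduce $Z_n(t)$ to the partition function of a model similar to Derrida's random energy model [12], with the real parts of the eigenvalues as energies. The analysis of this partition function follows the pattern of [5]. The main work lies in the reduction, because $A$ is far from normal. As in [4, 18], we reach the eigenvector overlaps through a Schur decomposition.

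For general entries we compare the resolvent of $A$ along a contour around the spectrum. We combine Lindeberg's method for smooth maxima [7] with the interpolation of Knowles and Yin [20]. As in [8], two matching moments suffice because resolvent entries near the edge are small.

For a neural or ecological network modelled by (1.1) and tuned to criticality, the results say how long the infinite-size theory can be trusted. Formula (1.2) is accurate for $t\ll\sqrt n$ and ceases to be so at times of order $\sqrt n$.

## 2 Results

Throughout, the $W_{ij}$, $1\le i,j\le n$, are real and i.i.d., their law does not depend on $n$, and
$$\mathbb EW_{ij}=0,\qquad \mathbb EW_{ij}^2=w^2>0,\qquad \mathbb E|W_{ij}|^k<\infty\ \text{ for all }k.\tag{2.1}$$
The initial vector $x(0)\ne0$ is nonrandom and may depend on $n$ in any way. Define $L=L_n>0$, $t_*$ and the rescaled time $\tau$ by
$$2\sqrt2\,\pi L^{5/2}e^{L^2/2}=n^{1/4},\qquad t_*=\frac{L\sqrt n}{w},\qquad \tau=\frac{wt}{\sqrt n}.\tag{2.2}$$
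Thus $L^2=\frac12\big(\log n-5\log\log n-\log(2\pi^4)\big)+o(1)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (2.1) and $\kappa=w$, and put*
$$\bar Z_n(t)=e^{-2wt}I_0(2wt)\,\frac{\sinh(\tau^2/2)}{\tau^2/2}\,\Phi(L-\tau).\tag{2.3}$$
*Then for every sequence $\epsilon_n\to0$,*
$$\sup_{0\le t\le(1+\epsilon_n)t_*}\Big|\frac{Z_n(t)}{\bar Z_n(t)}-1\Big|\longrightarrow0\quad\text{in probability}.$$

**Remark 1.** The first factor in (2.3) is (1.2). The second is the function found in [22] for the mean in the complex Gaussian discrete model. It stops the decay at $\tau\approx1.33$, where $Z_n$ is of order $n^{-1/4}$. The third factor accounts for the absence, in a typical matrix, of eigenvalues far to the right.

Let $\{X_j\}$ be a Poisson process on $\mathbb R$ with intensity $\frac12e^{-x}dx$. Let $\mathcal E_j$ be i.i.d. exponential variables of mean one, independent of it. For $\beta>1$ put
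$$\mathcal S(\beta)=2\sum_j\mathcal E_je^{\beta X_j},\qquad\text{so that}\qquad \mathbb Ee^{-s\mathcal S(\beta)}=\exp\Big(-\frac{\pi(2s)^{1/\beta}}{2\beta\sin(\pi/\beta)}\Big).$$
This is a positive stable variable of index $1/\beta$.

**Theorem 2.** *Assume (2.1) and $\kappa=w$. For all $1<\beta_0<K<\infty$, the process*
$$\beta\mapsto\sqrt n\,L\,e^{-\beta L^2}Z_n(\beta t_*)$$
*converges in distribution in $C[\beta_0,K]$ to $\beta\mapsto\mathcal S(\beta)$.*

Our last result concerns the lifetime at and near the critical point.

**Theorem 3.** *Assume (2.1), fix $\theta\in\mathbb R$ and $R>1$, and let $\kappa=w\big(1+\theta L/(2\sqrt n)\big)$. Put $\tau_n=wT_n/\sqrt n$.*

*(i) If $\theta<0$ and $\beta_\theta=\theta+\sqrt{1+\theta^2}$, then in probability*
$$(\tau_n-\theta L)^2-(1+\theta^2)L^2-10\log L\to\log(32\pi^3\beta_\theta^5R^2).$$

*(ii) If $\theta=0$, then (1.3) holds.*

*(iii) If $0<\theta<1$, then in distribution*
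$$(1-\theta)L\tau_n-\log(R\sqrt nL)\to-\log\mathcal S\big(1/(1-\theta)\big).$$

*(iv) If $\theta>1$, then $\mathbb P\{T_n=\infty\}\to1$.*

**Remark 2.** Thus $L\tau_n$ is asymptotically nonrandom for $\theta\le0$ and has fluctuations of order one for $0<\theta<1$. May's critical point separates these two kinds of instability, while stability for all times sets in at the larger value $\theta=1$. We do not treat $\theta=1$ itself. By conditioning, all three theorems extend to random nonzero initial vectors independent of $A$.

## 3 Proofs

**Remark 3.** Rescaling time gives $w=1$, and changing $\kappa$ multiplies $Z_n$ by a nonrandom exponential. Until the proof of Theorem 3 we therefore take $\kappa=w=1$ and write
$$Z(t)=\|u(t)\|^2,\qquad u(t)=e^{t(A-1)}v,\qquad v=x(0)/\|x(0)\|.$$

We fix $K\ge2$. Unless stated otherwise, $\tau\le KL$. The letters $c,C$ denote positive constants independent of $n$, and "whp" means with probability tending to one. We write $X\prec X'$ if, for every $\eta>0$, whp $|X|\le n^\eta X'$ simultaneously for all values of the parameters involved.

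Put $G(z)=(z-A)^{-1}$, $G_{ab}=a^TGb$, $f_t(z)=e^{t(z-1)}$ and
$$h(z)=n^{-3/2}\,\mathrm{Tr}\,G(z)G(z)^*,\quad r(z)=2\sqrt n(\Re z-1),\quad \rho(z)=\sqrt n(|z|^2-1),\quad Y(z)=\sqrt n\,\Im z.$$
Then $|f_t(z)|^2=e^{\tau r(z)}$. The order of magnitude of $Z(t)$ will be
$$D(t)=(1+t)^{-1/2}\exp\max_{0\le r\le L}(\tau r-r^2/2).$$
We shall often use $e^{L^2/2}=n^{1/4+o(1)}$, $(1+t)^{-1/2}\ge n^{-1/4-o(1)}$, and the elementary bounds
$$\bar Z_n\ge D/\log^Cn,\qquad (1+t)^{-1/2}e^{\tau r}\le n^{o(1)}e^{r^2/2}D\quad(0\le r\le L+1).\tag{3.1}$$

### Proof of Theorem 1

In Steps 1–4 the entries are Gaussian, so the law of $A$ is invariant under orthogonal conjugation. We use the following known facts.

**(G1)** Whp $\|A\|\le3$. For a fixed unit vector $a$, Householder reduction gives $A=OHO^T$ with $O$ orthogonal and $Oe_1=a$. The nonzero entries of $H$ are independent. They are $H_{ij}=N_{ij}\sim N(0,1/n)$ for $i\le j$, and $H_{j+1,j}=b_j>0$ with $nb_j^2\sim\chi^2_{n-j}$. For complex Gaussian matrices the same holds with $O$ unitary, $N_{ij}$ complex Gaussian, and $nb_j^2\sim\mathrm{Gamma}(n-j)$.

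**(G2)** [2, 19] Whp the eigenvalues are at mutual distances at least $n^{-C}$, and all spectral projections $P_\lambda$ have norm at most $n^C$.

**(G3)** [3, 24] The eigenvalues in the open upper half plane have correlation functions $R_k(z_1,\dots,z_k)=\mathrm{Pf}[Q(\zeta_a,\zeta_b)]_{a,b\le2k}$, where $(\zeta_a)=(z_1,\bar z_1,\dots,z_k,\bar z_k)$ and
$$Q(z,z')=\frac{n^{3/2}(z-z')}{2\pi i}\sqrt{g(Y)g(Y')}\;e^{-n(|z|^2+|z'|^2)/2}\sum_{j=0}^{n-2}\frac{(nzz')^j}{j!}.\tag{3.2}$$
Here $g(Y)=\sqrt{2\pi}\,e^{2Y^2}\mathrm{erfc}(\sqrt2|Y|)\le1/|Y|$, and $|Y|g(Y)\to1$ as $|Y|\to\infty$. By the density formula of [14], whp no real eigenvalue has modulus above $1+s_n/\sqrt n$, for any $s_n\to\infty$.

**(G4)** [9, Theorems 1 and 2] The points $L(r(\lambda)-L)$, $\Im\lambda>0$, converge on every half line $[-M,\infty)$ to a Poisson process of intensity $\frac12e^{-x}dx$, and their maximum is tight.

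**(G5)** [13] For $F\ge0$ invariant under orthogonal conjugation,
$$\mathbb E\sum_{\Im\lambda>0}F(\lambda,A)=\int R_1(z)\,\mathbb E_zF(z,A)\,d^2z .$$
Under $\mathbb E_z$, with $z=x+iy$,
$$A=\begin{pmatrix}B&\Xi^T\\0&A_1\end{pmatrix},\qquad B=\begin{pmatrix}x&b_+\\-b_-&x\end{pmatrix},\qquad b_\pm>0,\quad b_+b_-=y^2 .$$
The blocks are independent. The entries of $\Xi$ are i.i.d. $N(0,1/n)$. The law of $A_1$ is that of an $(n-2)\times(n-2)$ matrix with such entries, reweighted by $|\det(z-A_1)|^2$. Finally, $\delta_B=b_+-b_-\ge0$ has density proportional to $\delta_B(\delta_B^2+4y^2)^{-1/2}e^{-n\delta_B^2/2}$.

*Step 1. Short times.*

**Lemma 1.** *There is $\varepsilon\in(0,1)$ such that $\sup_{\tau\le\varepsilon L}|Z/\bar Z_n-1|\to0$ in probability.*

*Proof of Lemma 1.* Let $p(k)=e^{-t}t^k/k!$, $k_0=\lceil20(t+\log n)\rceil$ and $\chi=k_0^2/n$. Apply (G1) with $a=v$ and put
$$\tilde Z=\Big\|\sum_{k\le k_0}p(k)H^ke_1\Big\|^2 .$$
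If $\|A\|\le3$, then $|Z^{1/2}-\tilde Z^{1/2}|\le n^{-10}$. We condition on the $b_j$. By Bernstein's inequality we may assume that
$$\Big|\sum_{j\in J}\log\frac{b_j^2}{1-j/n}\Big|\le n^{-1/5}\quad\text{for all intervals }J\subset[1,\sqrt n\log n].\tag{3.3}$$

The $m$-th coordinate of $H^ke_1$ is a sum over walks of $k$ steps from $1$ to $m$. A step is either a forward move $j\to j+1$, of weight $b_j$, or a jump $j\to i\le j$, of weight $N_{ij}$ and size $j-i+1$. The length $k$ equals $m-1$ plus the sum of the sizes of the jumps.

By Wick's formula, the first two moments of $\tilde Z$ are sums over $q=2$ or $q=4$ walks, grouped in couples with a common endpoint. Their $2d$ jumps are paired, and paired jumps coincide. By (3.3), a configuration with lengths $k_1,\dots,k_q$ has positive weight at most $2^{2d+4}n^{-d}\prod_ap(k_a)$.

Call the numbers of jumps in the walks, together with the pairing, the shape of the configuration. For a given shape, $(k_1,\dots,k_q)$ is an affine function of the $q/2$ endpoints and the $d$ sizes. We claim that the shapes with $d$ pairs for which this function has rank at least $s$ have total weight at most
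$$C^{d+1}\frac{\chi^d}{d!}\,k_0^{q/2-s}(1+t)^{-(q-s)/2}.\tag{3.4}$$

Indeed, there are at most $(2d+1)^3(2d-1)!!$ shapes. Fix the shape, the endpoints and the sizes, and read the walks one after another. They are determined by the times of the first jump of each pair, because before the second jump of a pair the walk must move forward to a known site. This leaves at most $(4k_0)^d/d!$ choices.

Next choose an invertible $s\times s$ minor of the affine function. The product of the corresponding $s$ Poisson weights, summed over the corresponding $s$ variables, is at most one. Every other Poisson weight is at most $C(1+t)^{-1/2}$. The other $d'=d+q/2-s$ variables are positive integers with sum at most $8k_0$, so they take at most $(8k_0)^{d'}/d'!$ values. This proves (3.4).

Let $\tilde Z_d$ be the part of $\tilde Z$ homogeneous of degree $d\ge1$ in the $N_{ij}$. In its variance some pair links the two couples of walks. The rank is then at least $3$, since $(1,1,0,0)$, $(0,0,1,1)$ and, for example, $(1,0,1,0)$ are independent. We apply (3.4), the inequality $k_0^{-1}\le(1+t)^{-1/2}(n\chi)^{-1/4}$ and Gaussian hypercontractivity, and get
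$$\|\tilde Z-\mathbb E\tilde Z\|_{L^{10}}\le\sum_{d\ge1}3^d(\mathrm{Var}\,\tilde Z_d)^{1/2}\le C(1+t)^{-1/2}n^{-1/8}e^{C\chi}.\tag{3.5}$$

In $\mathbb E\tilde Z$, the shapes with a pair inside one walk have rank $2$. They contribute at most $C(1+t)^{-1/2}n^{-1/4}e^{C\chi}$.

The remaining configurations have $k_1=k_2$, and they are exactly those that occur for a complex Gaussian matrix $A_{\mathbb C}$. Their forward moves carry a weight $\prod_jb_j^{2n_j}$, with $n_j\le d+1$ and $\sum n_j\le k_0$. By (3.3) this weight is $e^{O((d+1)n^{-1/5})}\prod_j(1-j/n)^{n_j}$. The same is true of its mean $\prod_j\prod_{0\le l<n_j}(1-(j-l)/n)$ in the complex model. So (3.4) with $s=1$ gives
$$\mathbb E\tilde Z=\sum_{k\le k_0}p(k)^2M_k+O\big((1+t)^{-1/2}n^{-1/5}e^{C\chi}\big),\qquad M_k=\frac1n\mathbb E\,\mathrm{Tr}A_{\mathbb C}^kA_{\mathbb C}^{*k}.$$
By [22], or [23, Proposition 2.1],
$$M_k=\frac{n}{(k+1)(k+2)}\Big[\prod_{j=0}^{k+1}\Big(1+\frac jn\Big)-\prod_{j=0}^{k+1}\Big(1-\frac jn\Big)\Big]=(1+o(1))\frac{\sinh(k^2/2n)}{k^2/2n}$$
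uniformly for $k\le k_0$. Only the terms with $|k-t|\le n^{1/3}$ matter, and $\sum_kp(k)^2=e^{-2t}I_0(2t)$.

Choose $\varepsilon$ so small that $e^{C\chi}\le Cn^{1/100}$. Then $\mathbb E\tilde Z=(1+o(1))\bar Z_n$. By (3.5), $|\tilde Z/\mathbb E\tilde Z-1|\le n^{-1/100}$ outside an event of probability $O(1/n)$. Take a union bound over a time grid of mesh $1/\log n$. This suffices, because $\log Z$ and $\log\bar Z_n$ are $C$-Lipschitz in $t$ when $\|A\|\le3$. $\square$

From now on $\varepsilon$ is fixed and $r_0=\varepsilon L/4$. Note that $e^{-r_0^2/2}\le n^{-c}$.

*Step 2. The resolvent outside the unit disc.*

Let $\mathcal V=\{v,e_1,\dots,e_n\}$. Call $z$ admissible if $1\le|z|\le2$ and its distance to the spectrum is at least $n^{-C_0}$, where $C_0$ is any fixed constant.

**Lemma 2.** *For $a,b\in\mathcal V$ and admissible $z,z'$,*
$$\|G(z)a\|^2\prec\sqrt n\,h(z),\qquad G_{ab}(z)-\frac{\langle a,b\rangle}{z}\prec n^{-1/4}h(z)^{1/2},\tag{3.6}$$
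$$\langle G(z)a,G(z')a\rangle\prec\frac{(1+n^{-1/4}\|G(z)a\|)(1+n^{-1/4}\|G(z')a\|)}{|z-z'|+n^{-1/2}}.\tag{3.7}$$
*If $l_\lambda$ are unit left eigenvectors, then for eigenvalues with moduli in $[1,3/2]$,*
$$\langle l_\lambda,l_{\lambda'}\rangle\prec(1+\sqrt n|\lambda-\lambda'|)^{-1}.\tag{3.8}$$
*The same holds for unit right eigenvectors.*

*Proof of Lemma 2.* By (G2), $\|G\|\le n^C$ near admissible points. By a grid argument it is therefore enough to prove (3.6) and (3.7) for fixed $z,z'$, outside an event whose probability is smaller than any power of $n$. Orthogonal invariance and concentration on the sphere give the first bound in (3.6). They also give $a^TGb\prec n^{-1/2}\|Gb\|$ for a fixed unit vector $a\perp b$.

Now use (G1). Put $y_n=1$ and $b_0=1$, and define for $j=n,\dots,1$
$$\zeta_j=\sum_{k\ge j}N_{jk}y_k,\qquad b_{j-1}y_{j-1}=zy_j-\zeta_j .$$
With $y=(y_1,\dots,y_n)$ we have $(z-H)^{-1}e_1=y/y_0$. The variables $y_k$, $k\ge j$, depend only on the rows of $H$ with index greater than $j$. In particular $zy_1-y_0=\zeta_1\prec n^{-1/2}\|y\|$, which completes the proof of (3.6).

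Let primes refer to $z'$. Multiply the recursion by the conjugate of the primed recursion and sum over $j$. This gives
$$\sum_{j=1}^n\Big(z\bar z'-1+\frac{2j}n\Big)y_j\bar y_j'=y_0\bar y_0'+\mathcal R,\tag{3.9}$$
where, with $b_n=0$,
$$\mathcal R=\sum_j\Big(b_j^2-1+\frac jn\Big)y_j\bar y'_j+\sum_j\big(zy_j\bar\zeta_j'+\bar z'\bar y_j'\zeta_j\big)-\sum_j\Big(\zeta_j\bar\zeta_j'-\frac1n\sum_{k\ge j}y_k\bar y_k'\Big).$$

We claim that $\mathcal R\prec n^{-1/2}\|y\|\|y'\|$. For the first sum this follows from $b_j^2-1+j/n\prec n^{-1/2}$. The other two sums are martingales as $j$ decreases. Multiply their $j$-th terms by the predictable indicator of
$$\sum_{k\ge j}|y_k|^2\le4^l,\qquad \sum_{k\ge j}|y'_k|^2\le4^{l'}.$$
On this event $\zeta_j$ and $\zeta_j'$ are conditionally Gaussian with variances at most $4^l/n$ and $4^{l'}/n$. Burkholder's inequality bounds the $L^q$ norms of the truncated sums by $C_qn^{-1/2}2^{l+l'}\log n$. Outside a negligible event, all $b_j\ge e^{-\sqrt n}$ and all rows of $N$ have norm at most $2$, so that $1\le\|y\|,\|y'\|\le2^{n^2}$. A union bound over $l,l'\le n^2$ proves the claim.

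For $z=z'$, (3.9) and $|z|\ge1$ give $\sum_j(j/n)|y_j|^2\prec|y_0|^2+n^{-1/2}\|y\|^2$. We use this and the Schwarz inequality to bound the terms containing $2j/n$ in (3.9). Since $|z\bar z'-1|\ge|z-z'|$, we obtain (3.7) for $|z-z'|\ge n^{-1/2}$. For closer points (3.7) follows from the Schwarz inequality.

By orthogonal invariance, whp $\|P_\lambda a\|\ge n^{-3}$ for all $\lambda$. Take $z=\lambda(1+n^{-C_0})$ with $C_0$ large. By (G2), $\|G(z)a\|\ge n$, and the direction of $G(z)a$ is within $1/n$ of a unit right eigenvector. Hence (3.7) gives (3.8) for right eigenvectors. Applying this to $A^T$ gives it for left eigenvectors. $\square$

Let $\gamma$ be a curve of admissible points with $\sup_z\int_\gamma(|z-z'|+n^{-1/2})^{-1}|dz'|\le\log^Cn$. All the curves below satisfy this bound. By (3.6), (3.7) and the Schur test,
$$\Big\|\int_\gamma f(z)G(z)a\,dz\Big\|^2\prec\int_\gamma|f|^2(1+h)\,|dz|\tag{3.10}$$
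simultaneously for all such $\gamma$, all $f$ and all $a\in\mathcal V$. The next lemma controls $h$, and also the norms of the spectral projections.

**Lemma 3.** *Let $m\in\{n-2,n\}$. Let the $m\times m$ matrix $A$ and the vectors $\xi_1,\xi_2\in\mathbb R^m$ have independent $N(0,1/n)$ entries, and put $\xi=(\xi_1+i\xi_2)/\sqrt2$. Suppose $1\le\rho(z)\le3\log n$ and $Y(z)\ne0$. For $p=0,1$ let $\mathbb P_p$ be this law reweighted by $|\det(z-A)|^{2p}$. Then*
$$1+\|(z-A)^{-1}\xi\|^2=\sqrt n\,(1+\Theta)/S$$
*for random variables $\Theta\ge0$ and $S>0$ with the following properties under $\mathbb P_p$.*

*(a) $\mathbb P_p\{Y^2\Theta>x\}\le Ce^{-x}$ for all $x>0$.*

*(b) For every $\eta\in(0,1)$, the conditional density of $S$ given $\Theta$ is at most*
$$C_\eta(S/S_0)^pe^{-(1-\eta)(S-S_0)^2/2},\qquad S_0=\rho\,\frac{1+\Theta}{1+2\Theta}.$$

*Proof of Lemma 3.* Put $V=\sqrt2(z-A)^{-1}\xi$. Let $q_1\le q_2$ be the eigenvalues of the Gram matrix of $\Re V$ and $\Im V$. Define
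$$\omega_k=\frac1{1+q_k},\qquad \omega_{1,2}=s(1\pm\vartheta),\qquad\Theta=\frac{\vartheta^2}{1-\vartheta^2},\qquad S=\sqrt n\,s .$$
Then $1+\|V\|^2/2=(1+\Theta)/s$, as required. The joint density of $(A,V)$ is proportional to
$$|\det(z-A)|^{2+2p}\exp\Big(-\frac n2\mathrm{Tr}AA^T-\frac n2\|(z-A)V\|^2\Big).$$

The density of $V$ is invariant under orthogonal maps of $\mathbb R^m$ and under multiplication by phases. So we may evaluate it at $V=\sqrt{q_1}e_1+i\sqrt{q_2}e_2$. Completing the square in the first two columns of $A$, we find that it is proportional to
$$(\omega_1\omega_2)^{m/2}e^{n|z|^2s-2Y^2\Theta}\,\Pi .$$
Here $\Pi$ is the mean of $|\det(z-A)|^{2+2p}$ when these two columns are Gaussian with covariances $\omega_1I/n$, $\omega_2I/n$ and, writing $z=x+iy$, with means
$$x(1-\omega_1)e_1-y\omega_1\sqrt{q_1q_2}\,e_2,\qquad x(1-\omega_2)e_2+y\omega_2\sqrt{q_1q_2}\,e_1 .$$

We do not need to compute $\Pi$. The determinant is affine in each column, so $\Pi$ is a polynomial in $\omega_1,\omega_2,\sqrt{q_1q_2}$ whose degree is bounded independently of $n$. It is even in the last variable, as one sees by reflecting $e_2$, and it is symmetric in $\omega_1,\omega_2$. Hence $(\omega_1\omega_2)^C\Pi$ is a polynomial of bounded degree in $s$ and $\vartheta^2$.

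Lebesgue measure on $V$ induces the measure $|q_1-q_2|(q_1q_2)^{(m-3)/2}dq_1dq_2$. Therefore $(s,\Theta)$ has a density of the form
$$P(s,\Theta)(1+\Theta)^{-C}\big[(1-s)^2-s^2\vartheta^2\big]^{(m-3)/2}e^{n|z|^2s-2Y^2\Theta}\,\mathbf 1_{\{s(1+\vartheta)<1\}},\tag{3.11}$$
where $P$ is a polynomial of bounded degree in $s$, $s^{-1}$ and $\Theta$. Since (3.11) is integrable at $s=0$, negative powers of $s$ are absent. If $p=1$, Cramer's rule shows that $1/s$ has finite mean, so $P$ is divisible by $s$.

If a polynomial $P$ of bounded degree is nonnegative on an interval $J$, equivalence of norms gives
$$|P(x)|\le C\Big(1+\frac{\mathrm{dist}(x,J)}{|J|}\Big)^C\frac1{|J|}\int_JP .\tag{3.12}$$

For (a), fix $s$. The density (3.11) is $Pe^{-2Y^2\Theta}$ times a nonincreasing function of $\Theta$. If that function vanishes at $Y^{-2}$, there is nothing to prove. Otherwise compare the tail with the mass of $J=[0,Y^{-2}]$, using (3.12).

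For (b), fix $\Theta$ and write the density of $S$ as $Pe^{-U(S)}$. Direct differentiation gives $U''\ge(m-3)/n$ everywhere. For $S\le4\log n$ it also gives $U''\le3$ and $U'(S)=(1+\vartheta^2)S-\rho+o(1)$. Thus $U'(S_0)=o(1)$. Now apply (3.12) to $P/S^p$ with $J=[S_0,S_0+1]$. $\square$

We draw two consequences. First take $p=0$ and $m=n$. Given $A$, the variable $\|G\xi\|^2$ is a weighted sum of independent exponentials with mean $\sqrt n\,h$. By the Paley–Zygmund inequality it exceeds $\sqrt n\,h/2$ with probability at least $1/8$.

Put $\phi=(h^{1/3}-2)_+$. For $\eta\le1$ we obtain
$$\mathbb E\phi\le C\,\mathbb E\Big[(1+\Theta)^{1/3}S^{-1/3}\big(\mathbf 1_{\{\Theta\le\eta,\,S\le1\}}+\mathbf 1_{\{\Theta>\eta\}}\big)\Big].$$
By Lemma 3, for every $\eta>0$ there are therefore $c,C$ such that, for $1\le\rho\le3\log n$,
$$\mathbb E\phi(z)\le C(1+|Y|^{-2/3})\big(e^{-(1-\eta)\rho^2/2}+e^{-cY^2}\big).\tag{3.13}$$
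In the same way, for every fixed $k$,
$$\mathbb E\min(h(z),n^k)\le C_k\log n\qquad\text{if also }|Y|\ge1.\tag{3.14}$$

Second, compute the eigenvectors of the block matrix in (G5). Those of $B$ are $(\sqrt{b_+},i\sqrt{b_-})$ on the right and $(\sqrt{b_-},-i\sqrt{b_+})$ on the left. This gives
$$\|P_z\|^2=\Big(1+\frac{\delta_B^2}{4y^2}\Big)\Big(1+\big\|(z-A_1^T)^{-1}(\alpha\xi+\alpha'\bar\xi)\big\|^2\Big),$$
where $\xi=\Xi(1,-i)^T/\sqrt2$, $\alpha>0$, $\alpha^2+\alpha'^2=1$ and $|\alpha'|\le\delta_B/y$. Also $\mathbb P_z\{\sqrt n\delta_B>x\}\le e^{-x^2/2}$.

Put $\mathcal O_\lambda=\rho(\lambda)\|P_\lambda\|^2/\sqrt n$ and
$$\Delta=\{z:\ r_0<r\le L+1,\ \ \rho\le3\log n,\ \ Y\ge n^{\varepsilon^2/100}\}.$$
On $\Delta$ we have $\rho^2\ge c\log n$, while $\Theta$ and $\delta_B/y$ are polynomially small in every $L^q$. Lemma 3 with $p=1$, applied to $\xi$ and to $\bar\xi$, gives
$$\mathbb E_z\mathcal O_z^{3/2}\le C,\qquad\mathbb P_z\{|\mathcal O_z-1|>\eta\}\le n^{-c(\eta)}\qquad(z\in\Delta,\ \eta>0).\tag{3.15}$$

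*Step 3. The outer eigenvalues.*

Let $\Delta^*$ be the mirror image of $\Delta$ in the real axis. Sums over these sets run over the eigenvalues in them. Put
$$d_\lambda=\sum_{\lambda'\in\Delta\cup\Delta^*,\ \lambda'\ne\lambda}(1+\sqrt n|\lambda-\lambda'|)^{-1}.$$

**Lemma 4.** *(a) Whp all eigenvalues satisfy $\rho\le\log n$ and $r\le L+\frac12$, and those with $r\ge r_0-1$ satisfy $|Y|\ge n^{\varepsilon^2/100}$.*

*(b) Uniformly on $(r_0,L+1]$, the points $r(\lambda)$, $\lambda\in\Delta$, have mean density $(1+o(1))\nu(r)$, where*
$$\nu(r)=\tfrac12L^{5/2}r^{-3/2}e^{(L^2-r^2)/2}.$$
*The same holds if each point is given the weight $r(\lambda)/\rho(\lambda)\le1$.*

*(c) For $z\in\Delta$ and $f\ge0$,*
$$\mathbb E_zd_z^3\le n^{-c},\qquad \mathrm{Var}\sum_{\lambda\in\Delta}f(\lambda)\le2\int_\Delta f^2R_1 .$$

*Proof of Lemma 4.* By (3.2),
$$R_1=\frac n\pi\,Yg(Y)\,\mathbb P\{\mathrm{Poisson}(n|z|^2)\le n-2\}.$$
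By Cramér's theorem the last factor is $(1+o(1))\Phi(-\rho)$ for $0\le\rho\le3\log n$. In particular $R_1\le Cne^{-\rho^2/2}$ there. By Chernoff's bound the integral of $R_1$ over $\{\rho>\log n\}$ tends to zero. Since $e^{-r_0^2/2}=n^{-\varepsilon^2/64+o(1)}$, part (a) follows from these bounds, (G3) and (G4).

For (b), integrate over $Y$, using $\rho=r+Y^2/\sqrt n+O(L^2/\sqrt n)$ and $d^2z=dr\,dY/(2n)$. The result is $(1+o(1))\frac{n^{1/4}}{4\sqrt2\pi}r^{-3/2}e^{-r^2/2}$, which is $(1+o(1))\nu(r)$ by (2.2). The integral comes from the region $\rho-r=o(1)$, which gives the weighted statement.

For (c), let $z,z'\in\Delta\cup\Delta^*$. By Abel summation, the sum in (3.2) is at most $2|1-(n-2)/(nzz')|^{-1}$ times its last term in modulus. Moreover $\sqrt n|zz'-1|\ge c(1+|Y+Y'|)$. Stirling's formula then gives
$$|Q(z,z')|\le Cn\,e^{-(\rho^2+\rho'^2)/4}\,\frac{|Y-Y'|+L}{(1+|Y+Y'|)\sqrt{|YY'|}} .$$
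The last fraction is always at most $CL$, and it is at most $CL/\sqrt{YY'}$ when $YY'>0$. On $\Delta$ we have $R_1\ge cne^{-\rho^2/2}/\log n$. Hence, for points of $\Delta$ and $k\le4$,
$$R_k\le\log^Cn\prod_aR_1(z_a),\qquad R_2(z,z')-R_1(z)R_1(z')\le|Q(z,z')|^2\le\log^Cn\,\frac{R_1(z)R_1(z')}{YY'} .$$
Both $\int_\Delta R_1(z')(1+\sqrt n|z-z'|)^{-1}d^2z'$ and $\int_\Delta R_1Y^{-2}$ are at most $e^{-r_0^2/2}\log^Cn\le n^{-c}$. The first bound gives the estimate of $d_z^3$, since the term $\lambda'=\bar z$ is at most $1/Y$. The second gives the variance estimate by the Schwarz inequality. $\square$

We now introduce the contours. Let
$$\Omega_s=\{z:\ |z|\le1+n^{-1/2}\log n,\ \ r(z)\le s\},\qquad\Gamma_s=\partial\Omega_s,\qquad\Gamma=\Gamma_{L+1}.$$
The vertical part of $\Gamma_s$ has length $O(n^{-1/4}\sqrt{\log n})$. Along the circular part, $\Re z$ decreases at least quadratically in the arc length. Therefore
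$$\int_{\Gamma_s}|f_t|^2|dz|\le(1+t)^{-1/2}e^{\tau s}\log^Cn\qquad(0\le s\le L+1).\tag{3.16}$$

For a set $U\subset\mathbb C$, let $U^+$ be its $1/(8\sqrt n)$-neighbourhood, and put
$$\Lambda(U)=\#\{\text{nonreal eigenvalues in }U^+\}+n\int_{U^+}\phi\,d^2z .$$
Off the spectrum $\log h$ is subharmonic, and hence so is $\phi$. If $U^+$ contains no eigenvalue, the mean value inequality gives $\sup_U\phi\le C\Lambda(U)$.

By (3.13) and the bound on $R_1$,
$$\mathbb E\Lambda(\Omega_{L+1}\cap\{r\ge s\})\le n^{1/4+o(1)}e^{-s^2/2}\qquad(r_0\le s\le L+1).\tag{3.17}$$
Similarly $\mathbb E\Lambda\le n^{o(1)}$ for the circular part of $\Gamma$ and for the segment $\{r=r_0,\ |Y|\le1\}$. By Lemma 4(a) we conclude that
$$h\prec1\quad\text{on }\Gamma\text{ and on }\{r=r_0,\ |Y|\le1\}.\tag{3.18}$$

*Step 4. Long times.*

By orthogonal invariance we may take $v=\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is a standard Gaussian vector independent of $A$. Put $\mathcal E_\lambda=|l_\lambda^T\mathbf g|^2$ and
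$$\Sigma(\tau)=\int e^{\tau r}\mu(dr),\qquad\mu=\frac2{\sqrt n}\sum_{\lambda\in\Delta}\frac{\mathcal E_\lambda}{\rho(\lambda)}\,\delta_{r(\lambda)} .$$

**Lemma 5.** *For every $\eta>0$ there is $c>0$ such that whp*
$$|Z-\Sigma|\le\eta\Sigma+n^{-c}D\qquad\text{for all }\tau\in[\varepsilon L,KL].$$
*Moreover, $Z\prec D$ for $0\le\tau\le KL$.*

*Proof of Lemma 5.* By Lemma 4(a), whp $u=u_0+u_1$, where
$$u_0=\frac1{2\pi i}\oint_{\Gamma_{r_0}}f_t\,Gv\,dz,\qquad u_1=\sum_{\lambda\in\Delta\cup\Delta^*}f_t(\lambda)P_\lambda v .$$
Since $R_1\le n$, whp no eigenvalue lies within $n^{-2}$ of $\Gamma_{r_0}$. By (G2), (3.14) and (3.18), the integral of $h$ over the vertical part of $\Gamma_{r_0}$ is $\prec n^{-1/4}$. So (3.10), (3.16) and (3.18) give
$$\|u_0\|^2\prec(1+t)^{-1/2}e^{\tau r_0}\le e^{-\varepsilon^2L^2/4}D\qquad(\tau\ge\varepsilon L).$$
It remains to study $\|u_1\|^2$.

Let $m_\lambda\ge0$ be orthogonally invariant functions of $(\lambda,A)$. By Lemma 4(b), $\int_\Delta e^{r^2/2}R_1\le Cn^{1/4}$. Hence (3.1) and Markov's inequality give, simultaneously for all $\tau$,
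$$n^{-1/2}\sum_{\lambda\in\Delta}e^{\tau r(\lambda)}m_\lambda\le n^{-1/4+o(1)}D\sum_{\lambda\in\Delta}e^{r(\lambda)^2/2}m_\lambda\prec D\,\sup_{z\in\Delta}\mathbb E_zm_z .\tag{3.19}$$
We also have $\mathcal E_\lambda\prec1$, $\|\mathbf g\|^2/n\to1$, and
$$\|P_\lambda v\|^2=\frac n{\|\mathbf g\|^2}\cdot\frac{\mathcal O_\lambda\mathcal E_\lambda}{\sqrt n\,\rho(\lambda)} .$$

By (3.8) for right eigenvectors, the sum of the off-diagonal terms of $\|u_1\|^2$ is $\prec\sum_{\lambda\in\Delta}e^{\tau r(\lambda)}\|P_\lambda v\|^2d_\lambda$. By Hölder's inequality, (3.15) and Lemma 4(c), $\mathbb E_z\mathcal O_zd_z\le n^{-c}$. So (3.19) bounds this sum by $n^{-c}D$.

In the diagonal terms we replace $\mathcal O_\lambda$ by $1$. Where $|\mathcal O_\lambda-1|\le\eta$, this causes a relative error at most $\eta$. The other terms are covered by (3.19) with $m_\lambda=(1+\mathcal O_\lambda)\mathbf 1_{\{|\mathcal O_\lambda-1|>\eta\}}$, whose mean is at most $n^{-c}$ by (3.15). Since $\eta$ is arbitrary, the first statement follows.

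The second statement follows from the first, from (3.19) with $m_\lambda=1$, and from Lemma 1. $\square$

We now evaluate $\Sigma(\tau)$ for $\varepsilon L\le\tau\le(1+\epsilon_n)L$. Since $\mathbb E(\mathcal E_\lambda|A)=1$, Lemma 4(b) shows that $\mathbb E\mu$ has density $(1+o(1))\bar\mu(r)$, where
$$\bar\mu(r)=n^{-1/2}(L/r)^{5/2}e^{(L^2-r^2)/2}.\tag{3.20}$$
Moreover,
$$\mathrm{Cov}(\mathcal E_\lambda,\mathcal E_{\lambda'}|A)=|\langle l_\lambda,l_{\lambda'}\rangle|^2+|\langle l_\lambda,l_{\bar\lambda'}\rangle|^2 .$$
Let $\mathcal G$ be the event that (3.8) holds with a factor $n^{c'}$, where $c'$ is small. On $\mathcal G$ the sum of these covariances over $\lambda'\in\Delta$ is at most $1+n^{c'}d_\lambda$. By Lemma 4(c) this quantity has mean at most $2$ under $\mathbb E_\lambda$.

Apply Chebyshev's inequality first given $A$, and then to the eigenvalues with Lemma 4(c). For every interval $J\subset[r_0,L]$ of length at most one we get
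$$\mathbb P\big\{\mathcal G,\ |\mu(J)/\mathbb E\mu(J)-1|>\eta\big\}\le C\eta^{-2}\Big(\int_J\nu\Big)^{-1}.$$

Divide $[r_0,L-M/L]$ into intervals of lengths between $\eta/(2L)$ and $\eta/L$. Since $\nu(r)\ge\frac12Le^{L(L-r)/2}$, the sum of these probabilities is at most $C\eta^{-4}e^{-M/2}$. On each interval $e^{\tau r}$ varies by a factor at most $e^{2\eta}$. Thus, with probability at least $1-C\eta^{-4}e^{-M/2}-o(1)$, for all the $\tau$ considered,
$$\int_{r_0}^{L-M/L}e^{\tau r}\mu(dr)=(1+O(\eta))\int_{r_0}^{L-M/L}e^{\tau r}\bar\mu(r)\,dr .$$

For fixed $M$, (G4) shows that the range $r>L-M/L$ contributes to $\Sigma$ at most $e^{\tau L}/(\sqrt nL)$ times a tight random variable independent of $\tau$. The integral of $e^{\tau r}\bar\mu$ over $[L-M/L,L]$ is of the same order. Both are negligible, because $\tau-L\le o(L)$ implies
$$\int_{r_0}^Le^{\tau r}\bar\mu\,dr\ge\frac{e^{\tau L}}{\sqrt n}\int_0^1e^{-(\tau-L)x-x^2/2}dx\gg\frac{e^{\tau L}}{\sqrt nL}.$$
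Let $n\to\infty$, then $M\to\infty$, then $\eta\to0$. We find that $\Sigma(\tau)\big/\int_{r_0}^Le^{\tau r}\bar\mu\,dr\to1$ in probability, uniformly in $\tau$.

The last integral is concentrated within $O(1)$ of $\min(\tau,L)=(1+o(1))\tau$. By (2.2) it equals
$$(1+o(1))\,\frac{n^{-1/4}\tau^{-5/2}}{2\sqrt\pi}\,e^{\tau^2/2}\,\Phi(L-\tau)=(1+o(1))\bar Z_n(t).\tag{3.21}$$
Together with Lemmas 1 and 5 and (3.1), this proves Theorem 1 for Gaussian entries.

*Step 5. General entries.*

We use the following comparison principle, in which $\partial_{ij}=\partial/\partial A_{ij}$.

**Theorem 4.** *Let $\mathcal U$ be an open set of real $n\times n$ matrices. Let $X_\alpha$ be at most $n^C$ smooth functions on $\mathcal U$, each with values in the operators from some Hilbert space to $\mathbb C^n$; this includes scalars and vectors. Put $\mathcal M=\max_\alpha\|X_\alpha\|$ on $\mathcal U$ and $\mathcal M=\infty$ elsewhere. Suppose that $\{\mathcal M\le2\}$ is closed and that on this set*
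$$\|\partial_{ij}^kX_\alpha\|\le\sigma_{\alpha ij}^k\quad(k=1,2,3),\qquad\text{where}\quad\sum_{i,j}\sigma_{\alpha ij}^3\le n^{3/2-1/20}\ \text{ for all }\alpha,$$
*with nonrandom $\sigma_{\alpha ij}\ge0$. Then for any two ensembles $A,A'$ satisfying (2.1) with $w=1$,*
$$\mathbb P\{\mathcal M(A)\le1-n^{-1/200}\}\le\mathbb P\{\mathcal M(A')\le1\}+o(1).$$

*Proof of Theorem 4.* Let $p=\lceil n^{1/100}\rceil$. The Schatten norm satisfies $\|X\|\le\|X\|_{2p}\le n^{1/(2p)}\|X\|\le2\|X\|$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put
$$F=\varphi\Big(\sum_\alpha\mathrm{Tr}(X_\alpha X_\alpha^*)^p\Big)\ \text{ on }\mathcal U,\qquad F=0\ \text{ elsewhere}.$$
The support of $F$ lies in the closed set $\{\mathcal M\le1\}\subset\mathcal U$, so $F$ is smooth everywhere. Also $F=1$ when $\mathcal M\le1-n^{-1/200}$. It suffices to show that $\mathbb EF(A)-\mathbb EF(A')\to0$.

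Let $\pi_\alpha=\max(\|X_\alpha\|_{2p},\frac12)^{2p}$. On the support of $F$ we have $\sum_\alpha\pi_\alpha\le2$, and Hölder's inequality for traces gives $|\partial^k_{ij}\mathrm{Tr}(X_\alpha X_\alpha^*)^p|\le Cp^k\pi_\alpha\sigma_{\alpha ij}^k$. By the chain rule and Hölder's inequality in $\alpha$,
$$|\partial_{ij}^3F|\le Cp^3\sum_\alpha\pi_\alpha\sigma_{\alpha ij}^3 .$$
In particular $|\partial_{ij}^3F|\le n^2$ everywhere.

Put $a_n=n^{-1/2+1/200}$. Since $\sigma_{\alpha ij}\le n^{1/2-1/60}$, we have $a_n\sigma_{\alpha ij}=o(1/p)$. Start from the support of $F$ and move one entry by at most $2a_n$. By continuity and closedness we stay in $\{\mathcal M\le2\}$, and each $\pi_\alpha$ changes by a bounded factor.

Write $A^{ij,a}$ for $A$ with its $(i,j)$ entry replaced by $a$. If all entries of $A$ are at most $a_n$ in modulus, it follows that
$$\sum_{i,j}\sup_{|a|\le a_n}|\partial_{ij}^3F(A^{ij,a})|\le Cp^3\,\mathbf 1_{\{A\in\mathcal U,\ \sum_\alpha\pi_\alpha(A)\le C\}}\sum_\alpha\pi_\alpha(A)\sum_{i,j}\sigma_{\alpha ij}^3\le Cp^3n^{3/2-1/20}.\tag{3.22}$$

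For $s\in[0,1]$ let $A_s$ have i.i.d. entries, each drawn from the law of $A'_{11}$ with probability $s$ and from that of $A_{11}$ otherwise. Then
$$\frac d{ds}\mathbb EF(A_s)=\sum_{i,j}\mathbb E\big[F(A_s^{ij,a'})-F(A_s^{ij,a})\big],$$
where $a,a'$ are copies of $A_{11},A_{11}'$ independent of $A_s$. Expand in $a$ and $a'$ around zero. The terms of order at most two cancel.

By (2.1), the event that $a$, $a'$ or an entry of $A_s$ exceeds $a_n$ in modulus contributes less than any power of $n$ to the remainders. By (3.22) the rest is at most $Cp^3n^{-1/20}=o(1)$, uniformly in $s$. $\square$

**Lemma 6.** *For every ensemble satisfying (2.1), $Z\prec D$ for $\tau\le KL$, and whp $Z(t)\le n^5e^{\tau(L+1)}$ for all $t\ge0$. There is $c>0$ such that, for any two such ensembles and any nonrandom intervals $I_t\subset\mathbb R$,*
$$\mathbb P_A\{Z/D\in I_t\ \text{ for }\tau\le KL\}\le\mathbb P_{A'}\{\mathrm{dist}(Z/D,I_t)\le n^{-c}\ \text{ for }\tau\le KL\}+o(1).\tag{3.23}$$

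*Proof of Lemma 6.* Let $\mathcal U$ be the set of matrices whose spectrum lies strictly inside $\Gamma$. Define $\mathcal T_a:L^2(\Gamma)\to\mathbb C^n$ by
$$\mathcal T_af=\frac1{2\pi i}\oint_\Gamma f\,Ga\,dz,$$
so that $u(t)=\mathcal T_vf_t$. Put $\psi_{ab}=n^{-1/4}+|\langle a,b\rangle|$ and $\ell=n^{1/16}$. In subscripts we write $i$ for $e_i$.

We first show that, for Gaussian entries, $z\in\Gamma$ and $a,b,b'\in\mathcal V$,
$$G_{ab}(z)\prec\psi_{ab},\qquad\|\mathcal T_a\|\prec1,\qquad\|\mathcal T_a(f_tG_{bb'})\|\prec\ell\psi_{bb'}D^{1/2},\qquad\|u(t)\|\prec D^{1/2}.\tag{3.24}$$
The first two bounds follow from (3.6), (3.10) and (3.18), and the last one from Lemma 5. By (3.1) and (3.16),
$$\|f_t\|_{L^2(\Gamma)}\le n^{o(1)}\ell^2D^{1/2}.\tag{3.25}$$
This gives the third bound with $\ell^2$ in place of $\ell$, which is not enough for the comparison. To gain a factor $\ell$ we move the contour.

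Let $r_1=L/\sqrt2$. Cut $\Omega_{L+1}\cap\{r\ge r_1\}$ into horizontal strips $U$ of height $n^{-1/2}$, and call a strip bad if $\Lambda(U)\ge1$. By (3.17) the number of bad strips is $\prec n^{1/8}$. Whp the other strips have no eigenvalue in $U^+$, and $h\le C$ on them.

Remove these good strips from $\Omega_{L+1}$ and let $\gamma$ be the boundary of what remains. By Cauchy's theorem we may integrate over $\gamma$ instead of $\Gamma$. Every point of $\gamma$ lies on $\Gamma$ or in a closed good strip, so $h\prec1$ and $G_{bb'}\prec\psi_{bb'}$ on $\gamma$. The length of $\gamma\setminus\Gamma_{r_1}$ is $\prec n^{-3/8}$. Hence
$$\int_\gamma|f_t|^2|dz|\prec(1+t)^{-1/2}e^{\tau r_1}+n^{-3/8}e^{\tau L}\prec n^{1/8}D,$$
and (3.10) completes the proof of (3.24).

Now fix a small $\delta>0$. As functions $X_\alpha$ take $G_{ab}(z)$, $\mathcal T_a$, $\mathcal T_a(f_tG_{bb'})$ and $u(t)$, each divided by $n^\delta$ times its bound in (3.24). Here $z$ and $t$ range over grids of mesh $n^{-20}$.

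On $\{\mathcal M\le2\}$ we have $\|G\|\le n^2$ on all of $\Gamma$. Therefore this set is closed. On it, $|G_{ab}|\le3n^\delta\psi_{ab}$ on all of $\Gamma$, the function $Z/D$ is $n^5$-Lipschitz for $\tau\le KL$, and $Z(t)\le n^5e^{\tau(L+1)}$ for all $t$.

To bound the derivatives, put
$$B_{\alpha ij}=\psi_{ij}+n^{1/4}\sum_{a',a''}\psi_{a'i}\psi_{ja''},$$
where $a',a''$ range over the at most three vectors of $\mathcal V$ that appear in $X_\alpha$. Since $\sum_i\psi_{ai}^3\le Cn^{1/4}$, we have $\sum_{i,j}B_{\alpha ij}^3\le Cn^{5/4}$.

We have $\partial_{ij}G=Ge_ie_j^TG$. So a differentiation does one of three things: it replaces $G_{bb'}$ by $G_{bi}G_{jb'}$, or replaces $Ga$ by $Ge_i\,G_{ja}$, or multiplies a factor created in this way by $G_{ji}$. In each case the bound on the scalar factors is multiplied by at most $n^{C\delta}B_{\alpha ij}$.

This controls the first two families. For the third we use the bound on $\|\mathcal T_a\|$ and (3.25), and lose one factor $\ell$. For the fourth, $\partial_{ij}u=\mathcal T_{e_i}(f_tG_{jv})$ is controlled by the third family, with a loss of $\ell$. The higher derivatives of $u$ are controlled by (3.25), with a loss of $\ell^2$. Thus in all cases we may take $\sigma_{\alpha ij}=n^{C\delta}\ell B_{\alpha ij}$, and
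$$\sum_{i,j}\sigma_{\alpha ij}^3\le n^{3/2-1/16+C\delta}.$$

For small $\delta$, Theorem 4 applies. For Gaussian entries $\mathcal M\le\frac12$ whp by (3.24), so $\mathcal M\le1$ whp for every ensemble. As $\delta$ is arbitrary, this proves the first sentence of the lemma. Using $\delta/2$ in place of $\delta$, we also see that $\mathcal M\le\frac12$ whp for every ensemble.

To prove (3.23) we add a fifth family. For a grid time $t$, intersect $[0,n^{2\delta}]$ with the closed $1/n$-neighbourhoods of all $I_s$, where $s$ runs over the grid cell of $t$. If some intersection is empty, the left side of (3.23) is $o(1)$. Otherwise write it as $[m_t-w_t,m_t+w_t]$ and add the function
$$X_t=\frac{Z(t)/D(t)-m_t}{w_t+n^{-\delta}} .$$
By Leibniz's rule its derivatives satisfy the same bounds, with a larger $C$.

On the event on the left of (3.23), whp the enlarged family has $\mathcal M\le1-n^{-4\delta}\le1-n^{-1/200}$. Conversely, $\mathcal M\le1$ implies $\mathrm{dist}(Z/D,I_t)\le2n^{-\delta}$ for all $\tau\le KL$. Theorem 4 gives (3.23). $\square$

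Finally, apply (3.23) with $A$ Gaussian. Take $I_t=[(1-\eta)\bar Z_n/D,\ (1+\eta)\bar Z_n/D]$ for $t\le(1+\epsilon_n)t_*$, and $I_t=\mathbb R$ afterwards. Since $\bar Z_n/D\ge\log^{-C}n$, Theorem 1 follows for all ensembles. $\square$

### Proof of Theorem 2

Let $\tau=\beta L$ and $\mathcal N=\sqrt nLe^{-\beta L^2}$. Then $\mathcal ND\le\log^Cn$.

Suppose first that the entries are Gaussian. By Lemma 5 it suffices to prove the convergence of
$$\mathcal N\Sigma(\beta L)=2\sum_{\lambda\in\Delta}\frac L{\rho(\lambda)}\,\mathcal E_\lambda e^{\beta X_\lambda},\qquad X_\lambda=L(r(\lambda)-L).$$
The sum of the terms with $X_\lambda<-M$ decreases in $\beta$. By (3.20) and the inequality $(L^2-r^2)/2\le L(L-r)$, its mean at $\beta_0$ is at most $Ce^{-(\beta_0-1)M}$. The same bound holds for the corresponding part of $\mathcal S$.

By (G4), the points $X_\lambda\ge-M$ converge to the Poisson process. By Lemma 4(b), $\rho(\lambda)/L\to1$ in probability for these finitely many eigenvalues. By Lemma 4(c), their $d_\lambda$ are polynomially small whp.

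By (3.8), the corresponding vectors $l_\lambda$ and $\bar l_\lambda$ are therefore asymptotically orthonormal. Given $A$, the variables $l_\lambda^T\mathbf g$ are thus asymptotically independent standard complex Gaussians, and the $\mathcal E_\lambda$ are asymptotically i.i.d. exponential. Letting $M\to\infty$ proves the Gaussian case.

For general entries, consider a finite intersection of open balls in $C[\beta_0,K]$ whose boundary spheres have probability zero under the law of $\mathcal S$. Such a set is defined by requiring the value at each $\beta$ to lie in an interval. Apply (3.23) in both directions, with slightly enlarged or reduced radii. Since $n^{-c}\mathcal ND\to0$, the probability that $\mathcal NZ$ belongs to this set has the same limit as in the Gaussian case.

These sets are closed under finite intersections, and every open set is a countable union of them. Hence they determine weak convergence. $\square$

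### Proof of Theorem 3

With $w=1$ we have $Z_n(t)=e^{-\theta L\tau}Z(t)$, where $Z$ refers to the critical system.

Let $\theta\le0$, and put $\beta_\theta=\theta+\sqrt{1+\theta^2}\le1$. By Theorem 1, $Z_n/(e^{-\theta L\tau}\bar Z_n)\to1$ in probability, uniformly for $\tau\le L+1$. Fix a small $\eta>0$. The function $e^{-\theta L\tau}\bar Z_n$ is at most $1+o(1)$ for $t\le n^{1/4}$. It tends to zero uniformly for $t\ge n^{1/4}$ and $\tau\le(\beta_\theta-\eta)L$.

On $[(\beta_\theta-\eta)L,\ L+1]$, by (3.21), its logarithm equals up to $o(1)$
$$\frac{\tau^2}2-\theta L\tau-\frac14\log n-\frac52\log\tau-\log(2\sqrt\pi)+\log\Phi(L-\tau).$$
This expression increases with derivative of order $L$ and crosses $\log R$. So $\tau_n$ differs from the crossing point by $o(1/L)$ in probability.

If $\theta<0$, the crossing point is $(\beta_\theta+o(1))L$, and $\Phi(L-\tau)\to1$ there. Substituting (2.2) gives (i).

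If $\theta=0$, the crossing point is $L+O(L^{-1}\log L)$, so $\Phi(L-\tau)\to\frac12$. Hence, in probability,
$$\tau_n^2=\tfrac12\log n+5\log L+\log(16\pi R^2)+o(1).$$
Since $L^2\sim\frac12\log n$, this is (1.3).

Now let $\theta>0$. By Theorem 1, whp $Z_n<R$ for $\tau\le L$. By Lemma 6, for $\tau=\beta L$ with $1\le\beta\le K$,
$$Z_n\prec n^{((1-\theta)\beta-1)/2}.\tag{3.26}$$

If $\theta<1$, choose $1<\beta_0<1/(1-\theta)<K$. By (3.26), whp $\tau_n>\beta_0L$. On $[\beta_0,K]$,
$$\log Z_n=(1-\theta)\beta L^2-\log(\sqrt nL)+\log(\mathcal NZ).$$
By Theorem 2 the last term converges in distribution to the continuous process $\log\mathcal S(\beta)$. Since $\log(\sqrt nL)\sim L^2$, we get $\tau_n/L\to1/(1-\theta)$ in probability. Evaluating the identity at $\tau_n$, where $Z_n=R$, gives (iii).

If $\theta>1$, then (3.26) shows that whp $\tau_n>KL$. By Lemma 6, whp for all $\tau\ge KL$,
$$Z_n\le n^5e^{\tau(L+1-\theta L)}\le n^5e^{-(\theta-1)KL^2/2}.$$
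The right side tends to zero if $K$ is large enough. This proves (iv). $\square$
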